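# A WIDTH–TIME SCALING LAW FOR TRAINING NEURAL NETWORKS TO MACHINE PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-hidden-layer tanh networks can represent an analytic function of one variable to error $\varepsilon$ with $O(\log(1/\varepsilon))$ neurons, but training rarely finds such networks. We determine how trainable precision grows with the width $W$ and the number of steps $T$: the number of correct digits is of order $\sqrt{W\log T}$, up to a factor $\sqrt{\log W}$. With inputs on the unit circle, gradient descent on both layers attains this rate from a quasi-interpolant initialization, using $W$ samples and tolerating rounding errors. In the worst case over targets, no stable gradient method improves on it by more than that factor, for any initialization with separated, unsaturated neurons. Up to $\log\log$ factors, training in $\mathrm{polylog}(1/\varepsilon)$ steps therefore takes width $\log^2(1/\varepsilon)$, the square of what representation takes. The exponent depends on the activation: for erf, width $\log^{3/2}(1/\varepsilon)$ suffices.

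## 1 Introduction

A numerical method is useful in scientific computing when its user knows what each further digit will cost. No such accounting exists for trained multilayer perceptrons (MLPs). Even on exact samples of a smooth function of one variable, their error levels off well above the floating-point limit, and extra neurons often do not help (Michaud et al., 2023; Liu et al., 2025).

Deng et al. (2026) argue that optimization is responsible. They build accurate MLPs from quasi-interpolants, placing neurons of slope $\gamma$ on a grid of spacing $h$. The bandwidth $\lambda=\gamma h$ trades an aliasing error $e^{-c/\lambda}$ against conditioning, and their experiments show that training fails to keep $\lambda$ in the useful range. Their theorem concerns one explicit construction, which leaves two questions about training:

1. **Attainability.** Can gradient descent, suitably initialized, reach error $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$?
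2. **Necessity.** Does the conflict between aliasing and conditioning belong to the uniform grid or to the architecture? Could other centers and slopes make a narrow network quick to train?

We answer both. Our contributions are:

- **We prove that gradient descent reaches high precision.** From a grid with $\gamma=\sqrt{W/\log T}$, it achieves uniform error $e^{-c\sqrt{W\log T}}$ on analytic targets (Theorem 1). To our knowledge, this is the first such guarantee for gradient descent on both layers of a tanh MLP in which width, samples and steps can all be polylogarithmic in $1/\varepsilon$.
- **We prove that the aliasing–conditioning tradeoff belongs to the architecture.** For any regular hidden layer, approximating $\cos nx$ to error $\delta$ with moderate coefficients takes about $n\log(1/\delta)$ neurons (Theorem 3).
- **We derive the scaling law.** The tradeoff gives a lower bound on training time (Theorem 4) that nearly matches Theorem 1 from polynomial to exponential $T$ (Corollary 5). It also separates tanh from erf.

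## 2 Related Work

**High-precision scientific ML.** Precision has been improved by fitting residuals in stages (Wang & Lai, 2023) and by adding polynomial interpolation layers (Liu et al., 2025). The closest work is Deng et al. (2026), from which we take the grid geometry and the role of $\lambda$. Their $O(\log(1/\varepsilon))$ parameter count keeps $\lambda$ away from zero, so it describes convergence down to a floor set by $\lambda$, as in the approximate approximations of Maz'ya & Schmidt (2007). We let the floor tend to zero and count training steps.

**Approximation and conditioning.** Geometric rates for analytic targets are classical (Mhaskar, 1996). Li et al. (2026) obtain optimal Sobolev rates with fixed tanh features, and Bi & Deng (2026) estimate condition numbers for deterministic features. Schaback (1995) proved a tradeoff between error and conditioning for interpolation with a fixed kernel. Platte et al. (2011) showed that stable approximation from equispaced samples is at best root-exponential. Our law has a similar form, but our obstruction comes from the neurons and persists with unlimited data.

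**Training dynamics.** Fourier analysis of kernel training on the circle (Basri et al., 2019) and lazy training (Chizat et al., 2019) are standard. Comparing a network with its linearization leaves an inverse-polynomial error, too large for our purpose. We instead propagate analyticity in a weighted Wiener algebra, an idea from fluid dynamics (Duchon & Robert, 1988). Zhang et al. (2023) prove that shallow ReLU networks learn high frequencies slowly. Grohs & Trödler (2026) prove local convergence of projected gradient descent when the target is itself a tanh network.

**Poles of tanh networks.** Fefferman (1994) identified neurons through their complex poles. We make that idea quantitative and combine it with the Blaschke-product argument used for overconvergence of rational approximants (Walsh, 1969).

## 3 Training High-Precision MLPs with Gradient Descent

We define the model and the training procedure (Section 3.1), bound the error (Section 3.2), and treat two variants (Section 3.3). Proofs are in Appendix A.

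### 3.1 Setting

**Notation.** Fix $\rho>0$. Let $\mathcal A_\rho$ be the set of real $2\pi$-periodic functions that extend holomorphically to $|\Im z|<\rho$ with modulus at most 1. Their Fourier coefficients satisfy $|\hat f(k)|\le e^{-\rho|k|}$. Positive constants $c,C,W_0$ depend only on $\rho$ unless stated otherwise, and may change between occurrences.

**Network and loss.** We use a standard MLP with input $(\cos x,\sin x)$:

$$g_\theta(x)=\sum_{j=1}^W a_j\tanh \ell_j(x),\qquad \ell_j(x)=w_{j1}\cos x+w_{j2}\sin x+b_j. \tag{1}$$

The *slope* of neuron $j$ is $\gamma_j=(w_{j1}^2+w_{j2}^2)^{1/2}$. The loss is $\mathcal L(\theta)=\frac12\int(g_\theta-f)^2\,d\nu$, where $\nu$ is the distribution of the training points.

Nonperiodic targets are included. If $F$ is holomorphic and bounded by 1 in a Bernstein ellipse around $[-1,1]$, and real on that interval, then $F(\cos x)$ lies in some $\mathcal A_\rho$. The MLP with scalar input $X=\cos x$ is the case $w_{j2}=0$.

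**Grid training.** For odd $W$, put $h=2\pi/W$ and $x_j=jh$, and initialize

$$a_j=0,\qquad \ell_j(x)=\gamma\cos(x-x_j)+\gamma/W. \tag{2}$$

The small bias gives the neurons even harmonics. Let $\nu$ be uniform on the $x_j$. Run $T$ steps of gradient descent, with step size $1/W$ for the $a_j$ and any step size $\eta\in[0,T^{-3}]$ for the hidden parameters. To model rounding, allow an arbitrary error of size at most $\varepsilon_{\rm m}\le T^{-3}$ in each initial hidden parameter and in each coordinate of each update.

### 3.2 Error analysis

**Theorem 1 (Precision attained by gradient descent).** *Let $W\ge W_0$ be odd, $W^3\le T\le e^{cW}$, and $\gamma=\sqrt{W/\log T}$. For every $f\in\mathcal A_\rho$, grid training gives*

$$\|g_{\theta_T}-f\|_\infty\le\underbrace{Ce^{-c\sqrt{W\log T}}}_{\text{optimization and aliasing}}+\underbrace{CT^3\varepsilon_{\rm m}}_{\text{rounding}}. \tag{3}$$

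The rate comes from a balance. In $T$ steps, gradient descent learns the frequencies up to order $\gamma\log T$, leaving an error $e^{-c\gamma\log T}$. Aliasing contributes $e^{-cW/\gamma}$. The two agree at the stated $\gamma$, where $\lambda\asymp1/\log(1/\varepsilon)$. This bandwidth depends only on the desired precision, consistent with the plateau in $\lambda$ observed by Deng et al. (2026).

The main difficulty is that the hidden parameters may move by much more than the final error. We show that their displacements are smooth functions of the neuron index, so that the motion creates almost no high-frequency residual.

### 3.3 Another activation, and scalar inputs

**Theorem 2.** *Assume exact arithmetic and odd $W\ge W_0$.*

*(a) Replace* $\tanh$ *by* $\operatorname{erf}$*, and take $\gamma=W^{2/3}$ and $T=W^3$. Grid training gives $\|g_{\theta_T}-f\|_\infty\le Ce^{-cW^{2/3}}$ for every $f\in\mathcal A_\rho$.*

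*(b) Let $W=2N+1$, $X_j=j/N$ for $|j|\le N$, $\gamma=\sqrt N$, and $g(X)=\sum_j a_j\tanh(\gamma(X-X_j))$. Suppose $F(\cos x)\in\mathcal A_\rho$. Train the $a_j$ from zero on the samples $F(X_j)$, with step size $1/W$, for $T=W^2$ steps. Then $|g-F|\le Ce^{-c\sqrt W}$ on $[-\frac12,\frac12]$.*

Part (b) uses the geometry of Deng et al. (2026), with the points outside $[-\frac12,\frac12]$ forming the halo.

## 4 Narrow MLPs Cannot Be Trained Quickly

We now allow general hidden layers, sample distributions and optimizers. Proofs are in Appendix B.

### 4.1 The aliasing–conditioning tradeoff

**Regular hidden layers.** Throughout this section $P\ge\max(W,3)$, and the hidden parameters have modulus at most $P$. The *poles* of neuron $j$ are the zeros of $\cosh\ell_j$ in $\mathbb C/2\pi\mathbb Z$ with $0<\Im z\le1$. A hidden layer is *$P$-regular* if:

- **R1 (no saturation).** Each neuron has $|b_j|\le\gamma_j+1$ or $w_{j2}=0$.
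- **R2 (separation).** Poles of different neurons are at least $1/P$ apart.

One should think of $P$ as a power of $W$. The initialization of Theorem 1 is $W^2$-regular. A scalar-input layer with centers $2/P$ apart is $P$-regular whatever its slopes, because $\Re\cos\zeta$ equals the center at each pole $\zeta$. If the directions of the $w_j$ are uniform and independent, given the biases and slopes $\gamma_j\le G$, a union bound shows that R2 fails with probability $O(W^2G^2/P)$.

**Tangent functions.** To first order, a change of parameters changes the output by

$$U=\sum_j U_j,\qquad U_j=\alpha_j\tanh\ell_j+q_j\operatorname{sech}^2\ell_j, \tag{4}$$

where $\alpha_j\in\mathbb R$ and $q_j$ is a real trigonometric polynomial of degree at most one. Put $A_j=|\alpha_j|+\|q_j\|_\infty$. Networks themselves are the case $q_j=0$.

**Theorem 3 (Aliasing versus conditioning).** *There are absolute constants $c,C$ with the following property. Suppose $B\ge\max(P,A_1,\dots,A_W)$, $n\ge C\log B$ is an integer, and $|U(x)-\cos nx|\le\delta$ for all real $x$. Then*

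$$\log\frac1\delta\le C\log B+C\,\frac{\log^2B}{n^2}\sum_{j:\ \gamma_j\ge cn/\log B}\gamma_j. \tag{5}$$

*If the hidden layer is $P$-regular, then*

$$\log\frac1\delta\le C\log B+C\,\frac Wn\,\log B\,\log P. \tag{6}$$

*For (6), the error bound is needed only on $[\pi/3,2\pi/3]$.*

The ratio $W/n$ is the number of neurons per wavelength. By (6), with moderate coefficients, the number of correct digits is at most proportional to this ratio, up to logarithms. This holds however the network was obtained.

### 4.2 A lower bound on training time

Call a run $\theta_0,\dots,\theta_T$ *$P$-stable* if, at every step,

$$\|\theta_{t+1}-\theta_t\|_2\le P\max_{s\le t}\|\nabla\mathcal L(\theta_s)\|_2,\qquad \mathcal L(\theta_t)\le P\,\mathcal L(\theta_0). \tag{7}$$

The first condition covers gradient descent with any layerwise step sizes up to $P$. It also covers momentum, full-batch Adam and damped Gauss–Newton when they amplify gradients by at most $P$. The second says that the loss does not blow up.

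**Theorem 4 (Precision limit of training).** *Let all entries of $\theta_0$ have modulus at most $P$, and put $\tau=\log(PT)$. Let $n_0$ be any of the following, evaluated at $\theta_0$:*

$$\text{(a) }\ (1+\max_j\gamma_j)\,\tau,\qquad \text{(b) }\ \tau+\Big(\tau^2\sum_j\gamma_j\Big)^{1/3},\qquad \text{(c) }\ \tau+\sqrt{W\tau\log P}.$$

*In case (c), assume that the hidden layer is $P$-regular. Let $n\ge Cn_0$ be an integer and $f=g_{\theta_0}+e^{-\rho n}\cos nx$. For every $\nu$, every $P$-stable run satisfies*

$$\|g_{\theta_t}-f\|_\infty\ge e^{-2\rho n}\qquad(0\le t\le T).$$

*In case (c), this holds for the error on $[\pi/3,2\pi/3]$.*

When $g_{\theta_0}=0$, the target lies in $\mathcal A_\rho$. Case (a) is a precision plateau: slopes $O(1)$ give only $O(\log(PT))$ digits, and the rate of Theorem 1 requires slopes of the order used there. Case (b) needs no regularity. Case (c) includes scalar inputs with error measured on $[-\frac12,\frac12]$, so Theorem 2(b) is also optimal up to logarithms.

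### 4.3 The scaling law

Fix $A\ge2$ and $P=W^A$. Consider $P$-regular initializations with zero output, width at most $W$, and entries bounded by $P$. Let $\mathcal E(W,T)$ be the infimum of $\sup_{f\in\mathcal A_\rho}\|g_{\theta_T}-f\|_\infty$ over these initializations, all sample distributions, and all methods whose runs are $P$-stable.

**Corollary 5.** *For $W\ge W_0$ and $W^3\le T\le e^{cW}$, with constants depending on $\rho$ and $A$,*

$$c\sqrt{W\log T}\ \le\ \log\frac1{\mathcal E(W,T)}\ \le\ C\sqrt{W\log T\,\log W}.$$

Write $L=\log(1/\varepsilon)$. At the largest $T$, Corollary 5 recovers the representation width $O(L)$. For $T=L^{O(1)}$, width $O(L^2/\log L)$ is sufficient and width $\Omega(L^2/\log^2L)$ is necessary. Table 1 shows the intermediate regime. At width $CL^{3/2}$, erf trains in polynomially many steps in $L$, whereas regular tanh networks need $\exp(c\sqrt L/\log L)$.

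| Activation and initialization | Width | Steps | Result |
|---|---|---|---|
| tanh, slopes $O(1)$ | $L^{O(1)}$ | at least $\varepsilon^{-c}$ | Theorem 4(a) |
| tanh, any regular layer | $L^{2-a}$ | at least $\exp(cL^a/\log L)$ | Theorem 4(c) |
| tanh, grid | $L^{2-a}$ | at most $\exp(CL^a)$ | Theorem 1 |
| tanh, grid | $CL^2/\log L$ | $O(L^6)$ | Theorem 1 |
| erf, grid | $CL^{3/2}$ | $O(L^{9/2})$ | Theorem 2(a) |

Table 1: Cost of reaching error $\varepsilon$ on all of $\mathcal A_\rho$ from zero output, for $0<a<1$ and $P=L^{O(1)}$.

## 5 Discussion

Our results quantify the gap between representing a function and learning it. At the width sufficient for representation, stable gradient methods need nearly exponential time in the number of digits. Squaring the width and scaling the slopes removes this cost.

Several limitations remain. The two sides of Corollary 5 differ by $\sqrt{\log W}$, and we have not proved (6) without regularity. Theorem 4 is a worst-case statement whose hard target is a small high-frequency correction, and it does not cover undamped Newton methods. Theorem 1 uses a small hidden-layer step size, while Theorem 2(b) fixes the hidden layer. The constants are not tuned for `fp64`, and we report no experiments. Deeper networks and higher dimensions are open.

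## A Proofs of the Upper Bounds

Throughout the appendices, $\beta_m=(m+\frac12)\pi$ for $m\ge0$.

### A.1 The spectrum of one neuron

**Lemma 6.** *Let $W\ge10$, $\gamma\ge1$, and $\kappa(x)=\tanh(\gamma\cos x+\gamma/W)$. Then $|\hat\kappa(k)|\ge cW^{-1}e^{-2|k|/\gamma}$ for $|k|\le W/2$.*

*Proof.* Since $\kappa$ is even, take $k\ge0$. The equation $\gamma\cos\zeta+\gamma/W=i\beta_m$ has the solution $\zeta_m=-\frac\pi2-\phi_m+iy_m$, where $y_m>0$ and

$$\sin\phi_m\cosh y_m=1/W,\qquad \cos\phi_m\sinh y_m=\beta_m/\gamma,\qquad 0<\phi_m\le1.1/W. \tag{8}$$

We use the partial fraction and Poisson kernel expansions

$$\tanh v=2\sum_{m\ge0}\Re\frac1{v-i\beta_m},\qquad \frac1{\cos\zeta-\cos x}=\frac i{\sin\zeta}\sum_{k\in\mathbb Z}e^{i|k|\zeta}e^{ikx}\quad(\Im\zeta>0).$$

The first converges uniformly for bounded real $v$. Since $\sin\zeta_m=-(\cos\phi_m\cosh y_m+i\sin\phi_m\sinh y_m)$, they give

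$$\hat\kappa(k)=\frac2\gamma\sum_{m\ge0}\frac{e^{-ky_m}}{|\sin\zeta_m|}\sin\Big(\frac{k\pi}2+\vartheta_m\Big),\qquad \vartheta_m=k\phi_m+\arctan(\tan\phi_m\tanh y_m).$$

Here $0<\vartheta_m\le(k+1)\phi_m\le1$. Hence all terms have the same sign, and the sine factor has modulus at least $\vartheta_m/2$.

Keep the terms with $0\le m\le\gamma/(k+1)$. For these, (8) gives

$$|\sin\zeta_m|\le C,\qquad ky_m\le4+2k/\gamma,\qquad \vartheta_m\ge \frac cW\Big(k+\frac{m+1}\gamma\Big).$$

There are at least $\gamma/(k+1)$ such terms. Summing proves the claim, using the term $k$ in the last bound if $k\ge1$ and the term $(m+1)/\gamma$ if $k=0$. □

### A.2 Training keeps the residual smooth

Let $\psi$ be $\tanh$ or $\operatorname{erf}$. Both are bounded by 1 on $\mathbb R$, and are holomorphic and bounded on $|\Im z|\le1$. Put $\kappa(x)=\psi(\gamma\cos x+\gamma/W)$. Let $\chi$ bound the Fourier tail $\sum_{|k|>W/2}|\widehat{\psi\circ\ell}(k)|$ of every neuron with slope at most $2\gamma$.

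**Proposition 7.** *Let $W\ge W_0$ be odd, $T\ge W^3$, $\gamma\ge1$, $0\le\Omega<W/2$, and $\epsilon=e^{-\rho\Omega/2}$. Suppose that $\varepsilon_{\rm m}\le\epsilon T^{-3}$, and that $|\hat\kappa(k)|\ge\sqrt\mu+\chi$ for $|k|\le\Omega$, where $\mu>0$. Then grid training on $f\in\mathcal A_\rho$ gives*

$$\|g_{\theta_T}-f\|_\infty\le C\big(e^{-\mu T}+\epsilon+T\chi\big).$$

*If $\varepsilon_{\rm m}=0$, then also $\mathcal L(\theta_t)\le4W\mathcal L(\theta_0)$ for $t\le T$.*

*Proof.* **Step 1: two algebra norms.** For a grid vector $y$, let $\hat y_k=W^{-1}\sum_jy_je^{-ikx_j}$ and define

$$\|y\|_0=\sum_{|k|<W/2}|\hat y_k|,\qquad \|y\|_*=\sum_{|k|<W/2}e^{\rho\min(|k|,\Omega)/2}|\hat y_k|.$$

Both norms are submultiplicative for the entrywise product $\odot$, because $k\mapsto\min(\operatorname{dist}(k,W\mathbb Z),\Omega)$ is subadditive. Moreover,

$$\|y\|_\infty\le\|y\|_0\le\|y\|_2,\qquad \|y\|_0\le\|y\|_*\le\|y\|_0/\epsilon.$$

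Sampling moves each frequency to one of no larger modulus. The sampled target therefore satisfies $\|f\|_*\le C_0:=\sum_{k\in\mathbb Z}e^{-\rho|k|/2}$.

**Step 2: the dynamics.** Write

$$\ell_j(x)=\gamma\cos(x-x_j)+\gamma/W+v^1_j\cos(x-x_j)+v^2_j\sin(x-x_j)+v^3_j.$$

This is an isometric change of hidden coordinates, so it preserves gradient descent. Put $\|v\|=\|v^1\|+\|v^2\|+\|v^3\|$ in either norm. Let $S(v)_{lj}=W^{-1}\psi(\ell_j(x_l))$, and let $S_d(v)_{lj}$ be its derivative in $v_j^d$.

Taylor expansion and Cauchy's estimate give

$$S(v)=\sum_{\mathbf m\in\mathbb N^3}K_{\mathbf m}\operatorname{diag}(v^{\mathbf m}),$$

where $v^{\mathbf m}$ is the entrywise monomial and $K_{\mathbf m}$ is circulant with entries bounded by $C|\mathbf m|!/(W\,\mathbf m!)$. Circulant matrices are diagonal in the Fourier basis. Thus $K_{\mathbf m}$ and its transpose have operator norm at most $C|\mathbf m|!/\mathbf m!$ in both norms, and the series is majorized by that of $C/(1-\|v\|)$. It follows that $S$, $S_d$ and their transposes are bounded and Lipschitz on $\|v\|\le\frac12$, in both norms, with absolute constants.

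With $p=Wa$ and residual $r=S(v)p-f$, one step reads

$$p^+=p-S(v)^\top r+\xi^0,\qquad (v^d)^+=v^d-\frac\eta W\,p\odot S_d(v)^\top r+\xi^d.$$

The rounding errors satisfy $\|\xi^d\|_0\le W^2\varepsilon_{\rm m}\le\epsilon/(WT^2)$, and hence $\|\xi^d\|_*\le1/(WT^2)$. The initial $v^d$ obey the same bounds.

Put $\bar S=S(0)$, which is symmetric. Then

$$r^+=(I-\bar S^2)r+E,\qquad E=\big(\bar S^2-S(v)S(v)^\top\big)r+S(v)\xi^0+\big(S(v^+)-S(v)\big)p^+. \tag{9}$$

The eigenvalues of $\bar S$ are $s_k=\sum_m\hat\kappa(k+mW)\in[-1,1]$, and $s_k^2\ge\mu$ for $|k|\le\Omega$. In particular, $I-\bar S^2$ increases neither norm.

**Step 3: the weighted norm stays bounded.** Suppose $\|r\|_*\le2C_0$ through step $t<T$. While $\|v\|_*\le\frac12$, each step changes $p$ by at most $C$ in $\|\cdot\|_*$, and so changes $v$ by at most $C/(WT^2)$. For large $W$, induction gives

$$\|p\|_*\le CT,\qquad \|v\|_*\le C/(WT)\le\tfrac12 \tag{10}$$

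through step $t+1$. Substituting in (9),

$$\|E\|_*\le\frac C{WT},\qquad \|E\|_0\le\frac C{WT}\big(\|r\|_0+\epsilon\big). \tag{11}$$

Therefore $\|r_{t+1}\|_*\le C_0+C/W\le2C_0$. By induction, these bounds hold for the whole run.

**Step 4: the unweighted norm decays.** The frequencies above $\Omega$ contribute at most $2C_0\epsilon$ to $\|r\|_0$. Hence

$$\|r^+\|_0\le\Big(1-\mu+\frac C{WT}\Big)\|r\|_0+2C_0\mu\epsilon+\frac{C\epsilon}{WT}.$$

For $m\le T$, the $m$-th power of the first factor is at most $2e^{-\mu m}$. Summing gives $\|r_T\|_0\le C(e^{-\mu T}+\epsilon)$.

Without rounding, the term $\epsilon$ in (11) is absent. Then $\|r_t\|_\infty\le\|r_t\|_0\le2\|r_0\|_0\le2\|r_0\|_2$, which is the loss bound.

**Step 5: between grid points.** The trigonometric interpolant of $g_{\theta_T}-f$ is bounded by $\|r_T\|_0$. It differs from $g_{\theta_T}-f$ by at most twice the Fourier tail over $|k|>W/2$. By (10), the final slopes are at most $2\gamma$ and $\sum_j|a_j|\le CT$. The tail is therefore at most $CT\chi+Ce^{-\rho W/2}$, which proves the claim. □

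### A.3 Proofs of Theorems 1 and 2(a)

*Proof of Theorem 1.* Put $D=\sqrt{W\log T}=W/\gamma$. A tanh neuron of slope at most $2\gamma$ is holomorphic and bounded by 2 on $|\Im z|\le1/(3\gamma)$. We may therefore take $\chi=C\gamma e^{-D/6}$. If the constant in $T\le e^{cW}$ is small, then $\gamma\ge1$ and $\log T$ is a small multiple of $D$, so $T\chi\le e^{-D/7}$.

Take $\epsilon=\max(e^{-\rho D/96},T^3\varepsilon_{\rm m})$, which corresponds to $0\le\Omega\le D/48$. For $|k|\le\Omega$, Lemma 6 gives

$$|\hat\kappa(k)|\ge cW^{-1}T^{-1/24}\ge cT^{-3/8}.$$

Since $\chi\le1/T$, we may take $\mu=cT^{-3/4}$. Then $\mu T\ge cT^{1/4}\ge cD$, and Proposition 7 gives (3). □

*Proof of Theorem 2(a).* We have $|\operatorname{erf}z|\le2e^{2(\Im z)^2}$. A neuron of slope at most $2\gamma$ is thus bounded by $2e^{12\gamma^2y^2}$ on $|\Im z|\le y\le1$. Taking $y=W/(48\gamma^2)$ gives $\chi\le CWe^{-cW^{2/3}}$.

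For the spectrum, let $Z$ be a centered Gaussian of variance $\frac12$, and put $V=1/W+Z/\gamma$. Then $\kappa(x)=\mathbb E\operatorname{sign}(\cos x+V)$. Conditioning on $|Z|\le\gamma/4$ changes this by $O(e^{-c\gamma^2})$, and ensures $|V|\le\frac12$. Up to that error,

$$|\hat\kappa(k)|=\frac2{\pi k}\,\big|\mathbb E\cos(k\arcsin V)\big|\quad(k>0\text{ odd}),\qquad |\hat\kappa(k)|=\frac2\pi\,\big|\mathbb E\,h_k(V)\big|\quad(k\ge0\text{ even}),$$

where $h_k(V)=\sin(k\arcsin V)/k$ and $h_0=\arcsin$.

Let $k\le c\gamma$ with $c$ small. The first expectation is at least $\frac12$. The function $h_k$ is odd and satisfies $h_k'(V)\ge1-Ck^2V^2$, so

$$\mathbb E\,h_k(V)=\int_0^{1/W}\mathbb E\,h_k'(s+Z/\gamma)\,ds\ge\frac1{2W}.$$

Proposition 7 applies with $\Omega=c\gamma$ and $\mu=cW^{-2}$. □

### A.4 Proof of Theorem 2(b)

Here $\lambda=\gamma/N=1/\gamma$, and terms $O(e^{-c\gamma})$ absorb powers of $W$. Let $M_{lj}=iW^{-1}\tanh(\lambda(l-j))$ for $|l|,|j|\le N$. This matrix is Hermitian with norm at most 1. The residual after $T$ steps is $-(I-M^2)^TF$, where $F$ also denotes the vector of samples. We first bound its entry at an index $l$ with $|X_l|\le\frac34$.

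**Step 1: a contour.** Put $z_0=\pi\gamma/(10W)$. Let $\Gamma$ consist of the two arcs

$$|\Im z|=\max(1/W,\,|\Re z|/4),\qquad |\Re z|\le z_0.$$

Extend them horizontally to $|\Re z|=1.2$ and join them vertically. The resulting contour encloses the spectrum of $M$, and $\|(z-M)^{-1}\|\le W$ on it.

When $4|\Im z|\le|\Re z|\le1.2$, we have $|1-z^2|^2\le1-(\Re z)^2/5$. Since $T=W^2$, the function $(1-z^2)^T$ is $O(1)$ on $\Gamma$. It is $O(e^{-cW})$ on the rest of the contour, and also on the vertical segments at $|\Re z|=z_0$ that close $\Gamma$. By Cauchy's formula and Cauchy's theorem, the residual at $l$ is $O(e^{-c\gamma})$ provided that

$$\big((z-M)^{-1}F\big)_l=\Phi(z)+O(e^{-c\gamma})\quad\text{on }\Gamma, \tag{12}$$

with $\Phi$ holomorphic and polynomially bounded in $W$ on $|z|\le2z_0$.

**Step 2: a localized inverse.** Let $M_\infty$ be the same convolution on all of $\mathbb Z$. Apply Poisson summation to the first difference of $\tanh(\lambda x)$. This shows that, on exponentially decaying sequences with zero sum, $M_\infty$ has the Fourier multiplier

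$$s(\xi)=10z_0\sum_{m\in\mathbb Z}\frac1{\sinh(\pi(\xi+2\pi m)/2\lambda)}.$$

For $|\Re\xi|\le\pi$ and $|\Im\xi|\le\lambda/40$, put $\zeta=\pi\xi/(2\lambda)$, so that $s(\xi)=10z_0/\sinh\zeta+O(e^{-\gamma})$. If $|\Re\zeta|\le1$, the main term has modulus at least $5z_0$. Otherwise it lies in the double sector $|\Im w|\le|\Re w|/8$. In both cases $|z-s(\xi)|\ge c/W$ for $z\in\Gamma$. In the first case, this holds for all $|z|\le2z_0$.

For $z\in\Gamma$ we may therefore write

$$\frac1{z-s(\xi)}=\sum_jG_z(j)e^{-ij\xi},\qquad |G_z(j)|\le CWe^{-\lambda|j|/40}.$$

The coefficients sum to zero because $s$ has a pole at 0. Hence $(z-M_\infty)G_z$ is the unit impulse.

**Step 3: proof of (12).** Extend $\varphi=(z-M)^{-1}F$ by zero, and put $\tilde F=(z-M_\infty)\varphi$. Then $\varphi=G_z*\tilde F$. Also $\tilde F_j=F(X_j)$ for $|j|\le N$, and $|\tilde F_j|\le\|\varphi\|_1/W\le W$ otherwise.

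Choose $0<r\le\frac18$, depending only on $\rho$, so that $F$ is holomorphic and bounded by 1 within distance $2r$ of $[-1,1]$. Let $q$ be its Taylor polynomial at $X_l$ of degree $m-1$. Cauchy's estimates give

$$|\tilde F_j-q(j/N)|\le CW\big(|j-l|/(rN)\big)^m\qquad(j\in\mathbb Z).$$

Replacing $\tilde F$ by $q$ thus changes $(G_z*\tilde F)_l$ by at most $CW^3(Cm/\gamma)^m$. This is $O(e^{-c\gamma})$ for $m=\lfloor c'\gamma\rfloor$ with $c'$ small. What remains is

$$\Phi(z)=\sum_{d<m}\frac{F^{(d)}(X_l)}{d!}\Big(\frac{-i}N\,\partial_\xi\Big)^d\frac1{z-s(\xi)}\bigg|_{\xi=0}.$$

By Step 2, this is holomorphic on $|z|\le2z_0$. Cauchy's estimate on $|\xi|\le\lambda/40$ bounds it by $CW\sum_{d<m}d!\,(C/\gamma)^d\le CW^2$. This proves (12).

**Step 4: between grid points.** The loss does not increase, so $|a_j|\le T/W=W$. Thus $g-F$ is holomorphic and $O(W^2)$ within distance $1/\gamma$ of $[-1,1]$. For $|X|\le\frac12$, interpolate it at the $m'=\lfloor c''\gamma\rfloor$ nearest grid points, which lie within $c''/\gamma$ of $X$. The Lebesgue constant is at most $2^{m'}$, and Hermite's remainder formula gives

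$$|g(X)-F(X)|\le C2^{m'}e^{-c\gamma}+CW^2(2c'')^{m'}.$$

Taking $c''$ small proves the theorem. □

## B Proofs of the Lower Bounds

Away from its poles, $U$ has moderate size, while $\cos nz$ grows exponentially off the real axis. Agreement on the real axis therefore requires many poles nearby, which gives (5). A steep neuron has many poles. For (6), we show that its lowest pole already controls its coefficients, so it can be removed before most of its higher poles are counted.

All constants in B.1 and B.2 are absolute. The *height* of a point is its imaginary part.

### B.1 The poles of one neuron

For a neuron that has poles, let $y_j$ be their least height. We call the real parts of the two poles at that height its *centers*.

**Lemma 8.** *Each neuron has the following properties.*

1. *For $y\le1$, it has at most $C\gamma_jy$ poles of height at most $y$, and none if $\gamma_jy\le1$. Its poles have height greater than $1/(2P)$ and are at least $1/P$ apart.*
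2. *A pole of height $y$ has real part within $2y$ of a center.*
3. *If $|b_j|\le\gamma_j+1$ and $y\le1$, at most $C(y/y_j)^2$ poles have height at most $y$.*
4. *If $0\le\Im z\le\frac12$ and $z$ is at distance at least $d\le\frac12$ from its poles, then $|U_j(z)|\le CA_jd^{-4}$.*
5. *If $U_j$ has principal part $p_2(z-\zeta)^{-2}+p_1(z-\zeta)^{-1}$ at one of its poles, then $A_j\le CP^5(|p_1|+|p_2|)$.*

*Proof.* Write $\ell(z)=\gamma\cos(z-\varphi)+b$, with $\gamma\le2P$. The case $\gamma=0$ is trivial. Otherwise each value $\pm i\beta_m$ is taken exactly once in the upper half of the cylinder. The two solutions are $\varphi\mp\xi+iy$, where $0<\xi<\pi$ and

$$\gamma\cos\xi\cosh y=-b,\qquad \beta_m=\gamma\sin\xi\sinh y=Q(y):=\tanh y\,\sqrt{\gamma^2\cosh^2y-b^2}. \tag{13}$$

The function $Q$ is increasing where it is defined. Thus $Q(y_j)=\pi/2$, and at most $4Q(y)/\pi$ poles have height at most $y$.

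(1) For $y\le1$ we have $Q(y)\le1.2\gamma y$, which gives the count and the height bound. The values of $\ell$ at distinct poles differ by at least $\pi$, and $|\ell'|\le2P\cosh1<\pi P$ in the strip. This gives the separation.

(2) By (13), $\cos\xi$ changes by at most $1-1/\cosh y\le y^2/2$ between heights $y_j$ and $y$. Now use $|\cos\xi-\cos\xi'|\ge2|\xi-\xi'|^2/\pi^2$ on $[0,\pi]$.

(3) We may assume $y\ge y_j$. If $|b|\le\gamma$, then $Q(y)/\sinh^2y$ is decreasing, which gives the claim. Otherwise $0<b^2-\gamma^2\le3\gamma$, since a neuron with poles has $\gamma>1$. The equation $Q(y_j)=\pi/2$ then gives $\gamma^2y_j^2\le3\gamma+Cy_j^{-2}$, so $\gamma y_j^2\le C$. Hence $Q(y)\le\gamma\sinh^2y\le C(y/y_j)^2$.

(4) If $\gamma\le1$, then $|\Im\ell(z)|\le1$ and the claim is clear. Suppose $\gamma>1$. By conjugation symmetry and $\Im z\le\frac12$, every complex zero $\zeta$ of $\cosh\ell$ is at distance at least $d$ from $z$. The point $2\varphi-\zeta$ is also a zero, so

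$$|\ell(z)-\ell(\zeta)|=2\gamma\Big|\sin\frac{z-\zeta}2\,\sin\frac{z+\zeta-2\varphi}2\Big|\ge cd^2.$$

Thus $|\tanh\ell(z)|\le Cd^{-2}$. The claim follows from $\operatorname{sech}^2=1-\tanh^2$.

(5) Drop the index $j$ from $\alpha_j$ and $q_j$. Laurent expansion at $\zeta=x+iy$ gives

$$q(\zeta)=-\ell'(\zeta)^2p_2,\qquad \alpha\ell'(\zeta)-q'(\zeta)=\ell'(\zeta)^2p_1+\ell'(\zeta)\ell''(\zeta)p_2.$$

Both right sides have modulus at most $Y=CP^2(|p_1|+|p_2|)$. Write $q(z)=u_0+u_1\cos(z-x)+u_2\sin(z-x)$ with real coefficients. Then

$$q(\zeta)=u_0+u_1\cosh y+iu_2\sinh y,\qquad q'(\zeta)=u_2\cosh y-iu_1\sinh y.$$

Also $y>1/(2P)$, and $|\Re\ell'(\zeta)|=\beta_m\coth y\ge1$ by (13). The imaginary part of the first identity gives $|u_2|\le CPY$. The real part of the second gives $|\alpha|\le CPY$, and its imaginary part gives $|u_1|\le CP^3Y$. Finally, the real part of the first gives $|u_0|\le CP^3Y$. □

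### B.2 Proof of Theorem 3

Put $E(z)=U(z)-\cos nz$ and $y_*=K\log B/n$, where $K$ is a large absolute constant. The hypothesis on $n$ lets us assume that $y_*$ is small.

Consider points of height in $[0,\frac12]$ at distance at least $cP^{-3}$ from all poles. At these points Lemma 8(4) gives $\sum_j|U_j|\le CP^{13}B$. We have $|\cos nz|\ge\sinh(n\Im z)$ and $B\ge P\ge3$. We can therefore fix $K$ so that, at these points,

$$|\cos nz|\ge1+\sum_j|U_j(z)|\qquad\text{whenever }\Im z\ge y_*. \tag{14}$$

*Proof of (5).* There are at most $CP^2$ poles, all of height above $1/(2P)$. We can thus choose $y'\in[y_*,2y_*]$ and $y''\in[4y_*,5y_*]$ at distance at least $cP^{-3}$ from all pole heights. Indeed, any choice works if $y_*\le1/(20P)$, and the pigeonhole principle applies otherwise.

The poles of $E$ have order at most two. Jensen's formula in the variable $e^{iz}$ shows that

$$m(y)=\frac1{2\pi}\int_0^{2\pi}\log|E(x+iy)|\,dx+2\sum_\zeta(y-\Im\zeta)_+$$

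is convex on $[0,\frac12]$, where the sum runs over the poles of all neurons. We have $m(0)\le\log\delta$, and $m(y')\ge0$ by (14). Lemma 8(1) gives

$$m(y'')\le C\log B+Cy_*^2\sum_{j:\ \gamma_j>1/(5y_*)}\gamma_j.$$

Since $y'\le y''/2$, convexity bounds $-m(0)$ by the right side. This is (5). □

*Proof of (6).* Put $d=1/(2P)$. By R2 and Lemma 8(1), the open discs of radius $d/4$ about the poles have disjoint closures and lie above height $3d/4$. Call a point of height in $[0,\frac12]$ *good* if it is outside these discs.

**Step 1: a box with few neurons.** Put $R=4000y_*$, which we may assume is at most $1/10$. There are at least $c/R$ disjoint boxes

$$\mathcal Q=\{|\Re z-x_0|\le R,\ 0\le\Im z\le R\}$$

with base in $[\pi/3,2\pi/3]$. By Lemma 8(2), each neuron has poles in $O(1)$ of them. Fix a box in which only $k\le CWy_*$ neurons have poles, and call these neurons *local*.

A local neuron with $w_{j2}=0$ has $|b_j|\le\gamma_j$, by (13). By R1, Lemma 8(3) therefore applies to all local neurons. At good points of $\mathcal Q$ we have $|\cos nz|+\sum_j|U_j(z)|\le H$, where $H=B^C$.

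**Step 2: scales.** Put $t_s=2^{-s}y_*$, and let $I\ge0$ be the least integer with $t_I/2<d$. Then $I\le C\log P$. For $0\le s\le I$, set

$$M_s=100\min(2^{s/2},I+1),\qquad \omega_s=3/M_s,\qquad R_s=10\sum_{r=0}^sM_rt_r,$$

with $R_{-1}=0$. These choices give $\sum_s\omega_s\le\frac12$ and $R_I\le R$. Define

$$k_s=\sum_{j\text{ local},\ y_j>t_s/2}(t_s/y_j)^2.$$

Summing a geometric series for each neuron gives

$$\sum_sk_s\le6k. \tag{15}$$

For $1\le s\le I$, let $J_s$ be the set of neurons with $t_s/2<y_j\le t_s$ and a center within $R_{s-1}$ of $x_0$. We remove these sets in the order $J_I,\dots,J_1$. Put

$$E_s=E-\sum_{r>s}\sum_{j\in J_r}U_j,$$

and let $\delta_s\le H$ be the maximum of $|E_s|$ on the base of $\mathcal Q$. Thus $\delta_I\le\delta$. Every neuron with $y_j\le t_s/2$ and a center within $R_s$ of $x_0$ is absent from $E_s$.

**Step 3: propagating smallness upward.** We claim that every good $z$ with $|\Re z-x_0|\le R_{s-1}+t_s$ and $\Im z\le2t_s$ satisfies

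$$|E_s(z)|\le P^{Ck_s}\,\delta_s^{1-\omega_s}H^{\omega_s}. \tag{16}$$

Let $\mathcal D$ and $\mathcal D'$ be the closed upper half-discs centered at $\Re z$, with radii $M_st_s$ and $2M_st_s$. Both lie in $\mathcal Q$. Let $\mathcal Z$ be the set of poles in $\mathcal D'$ of neurons present in $E_s$. These neurons are local. By Lemma 8(2), each has a center within $R_{s-1}+t_s+6M_st_s\le R_s$ of $x_0$, so each has $y_j>t_s/2$.

Put

$$\mathcal B(w)=\prod_{\zeta\in\mathcal Z}\frac{w-\zeta}{w-\bar\zeta}.$$

Then $E_s\mathcal B^2$ is holomorphic on $\mathcal D'$ and bounded by $H$ at its good points. Every excluded disc that meets $\mathcal D$ lies in $\mathcal D'$. The maximum principle on these discs extends the bound $H$ to all of $\mathcal D$. On the diameter of $\mathcal D$, the function is bounded by $\delta_s$.

The harmonic measure of the semicircle of $\mathcal D$ at $z$ is $\frac4\pi\arctan(\Im z/(M_st_s))\le\omega_s$. Subharmonicity of $\log|E_s\mathcal B^2|$ therefore gives

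$$|E_s(z)\mathcal B(z)^2|\le\delta_s^{1-\omega_s}H^{\omega_s}.$$

It remains to bound

$$\log|\mathcal B(z)|^{-2}=\sum_{\zeta\in\mathcal Z}\log\Big(1+\frac{4\,\Im z\,\Im\zeta}{|z-\zeta|^2}\Big).$$

Fix a neuron $j$ and use Lemma 8(3). At most $C(t_s/y_j)^2$ of its poles have height at most $4t_s$. Each contributes at most $C\log P$, since $z$ is good. For $y=4t_s,8t_s,\dots$ up to $2M_st_s$, at most $C(y/y_j)^2$ have height in $(y,2y]$, and each contributes at most $Ct_s/y$. The total for this neuron is at most $C(\log P+M_s)(t_s/y_j)^2$. Since $M_s\le C\log P$, summing over $j$ proves (16).

**Step 4: removing one scale.** Let $s\ge1$ and $j\in J_s$. Take a lowest pole of neuron $j$ with real part within $R_{s-1}$ of $x_0$. Because $d\le y_j\le t_s$, estimate (16) holds on the circle of radius $d/4$ about this pole. By R2, $E_s$ and $U_j$ have the same principal part there, and the circle encloses no other pole. Cauchy's estimate and Lemma 8(5) give

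$$A_j\le CP^{5+Ck_s}\delta_s^{1-\omega_s}H^{\omega_s}.$$

On the real line $|U_j|\le A_j$, and $|J_s|\le P$. If $J_s$ is nonempty, then $k_s\ge1$, so

$$\delta_{s-1}/H\le P^{Ck_s}(\delta_s/H)^{1-\omega_s}.$$

If $J_s$ is empty, the same inequality is trivial. Iterating it, and using (15) and $\prod_s(1-\omega_s)\ge\frac12$, we obtain

$$\delta_0/H\le P^{Ck}(\delta/H)^{1/2}.$$

**Step 5: conclusion.** There is a good point $z$ with $\Im z=y_*$ and $|\Re z-x_0|\le y_*$. Indeed, if $x_0+iy_*$ lies in an excluded disc, then $y_*\ge d/2$ and we move horizontally to the boundary of that disc. By (14), $|E_0(z)|\ge1$. Applying (16) with $s=0$ gives

$$1\le P^{Ck}H\,(\delta_0/H)^{1/2}\le P^{Ck}H\,\delta^{1/4}.$$

Thus $\log(1/\delta)\le Ck\log P+C\log B$. Since $k\le CW\log B/n$, this is (6). □

### B.3 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Put $\sigma=e^{-\rho n}$, so that $\mathcal L(\theta_0)\le\sigma^2/2$. Within distance 1 of $\theta_0$, the parameter gradient of $g_\theta(x)$ has norm at most $CP^{3/2}$. Its parameter Hessian is block diagonal, with norm at most $CP$.

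While the run stays in this ball, (7) gives $\|\nabla\mathcal L(\theta_t)\|_2\le CP^2\sigma$, and hence

$$\|\theta_t-\theta_0\|_2\le CTP^3\sigma.$$

Since $n\ge C\tau$, this is less than 1. By induction, the bound holds for every $t\le T$.

Suppose the error at some step $t$ is less than $\sigma^2$. The function $U=\sigma^{-1}\nabla_\theta g_{\theta_0}\cdot(\theta_t-\theta_0)$ has the form (4), with $A_j\le B:=CTP^4$. Taylor's theorem gives $|U-\cos nx|\le\delta:=CT^2P^7\sigma$ on the set where the error is measured. Thus

$$\log B\asymp\tau,\qquad \log(1/\delta)\ge\rho n-C\tau.$$

We apply Theorem 3. In case (a), the sum in (5) is empty, so $n\le C\tau$. In case (b), (5) gives $n\le C\tau+C\tau^2n^{-2}\sum_j\gamma_j$. In case (c), (6) gives $n\le C\tau+CW\tau\log P/n$. Each implies $n\le Cn_0$, a contradiction once the constant in the theorem is large enough. □

*Proof of Corollary 5.* The right inequality is Theorem 4(c), since $\tau\le C\log T\le CW$.

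For the left inequality, use Theorem 1 in exact arithmetic, with $W-1$ neurons if $W$ is even. Its runs are $P$-stable by Proposition 7. The initialization has zero output and entries bounded by $P$, and it satisfies R1.

To check R2, take $W$ odd. By (8), the poles are $x_j\pm(\frac\pi2+\phi_m)+iy_m$. For these neurons the function $Q$ in (13) is $C\gamma$-Lipschitz on $[0,1]$, so heights with different $m$ differ by at least $c/\gamma$. Poles with the same $m$ and the same sign are at least $2\pi/W$ apart. For opposite signs, $x_j-x_{j'}+\pi$ is an odd multiple of $\pi/W$, so the distance is at least $\pi/W-2\phi_m\ge0.9/W$. All these distances exceed $1/P$ for $W\ge W_0$. □
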